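# Block Validation for Causal Effects with Error-Prone Exposures: Three Minimax Rates and a Threshold for Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

When an exposure is misclassified, investigators often verify it in a subsample and use the remaining records to reduce variance, for example through a control variate. The resulting inference assumes that the bias from estimating nuisance functions is negligible. We ask whether the choice of records to validate can remove this bias when the assumption fails. Consider $n$ records, $m$ validations, a misclassification probability of at most $\epsilon$, and $s$-Hölder nuisance functions of $d$ covariates. Put $\nu=\min(n,m/\epsilon)$ and $\gamma=2s/(4s+d)$. Unless $\epsilon$ is very small, the minimax error for the average treatment effect is $\nu^{-1/2}$ plus $(\nu^2)^{-\gamma}$, $(\nu n)^{-\gamma}$ or $(n^2)^{-\gamma}$, according to whether validation is spread over the cohort, decided separately for each record, or unrestricted. The two faster rates are attained by a control variate formed from blocks of similar records. We also locate the budget at which semiparametric efficiency is lost. If $m=o(n^{4s/d})$, a vanishing fraction of additional validations restores the usual limit law of the control variates estimator. At polynomially larger budgets, no single-wave design attains the efficiency bound, although the root-$m$ rate survives up to $m\asymp n^{8s/(4s+d)}$. No model for the measurement error is required.

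*Keywords:* Causal inference, Control variates, Higher-order influence functions, Measurement error, Minimax rates, Two-phase sampling

## 1 Introduction

Exposures extracted from electronic health records are often wrong, and correcting them requires someone to read the chart. In the HIV cohort analyzed by Barnatchez et al. (2024), the recorded history of an AIDS-defining event was incorrect for about one patient in ten. Since few studies can afford to review every chart, the investigator must decide which records to validate and how to use the others.

The second decision is well studied. Building on Yang and Ding (2020), Barnatchez et al. (2024) compute a doubly robust estimate from the validation data and subtract a control variate, which is the difference of two estimates based on the error-prone exposure. Murali et al. (2026) treat several exposures, while Kennedy (2020) and Barnatchez et al. (2025) derive efficient estimators. The normal limits of such estimators rest on a product-rate condition for the propensity score and the outcome regression. For $s$-Hölder functions of $d$ covariates, optimal regression rates guarantee this condition only when $s>d/2$. If it fails, a mean-zero control variate narrows the confidence interval and leaves the bias in place.

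Work on the first decision generally takes a first-order expansion as given and minimizes its variance. Examples include Neyman (1938), Chen and Lumley (2020), Wang et al. (2023) and Zrnic and Candès (2024). Recent extensions cover non-degenerate $U$-statistics (Wang et al., 2026) and data that arrive in clusters (Broska and Howes, 2026). For independent records and a fixed sampling rule, these calculations concern the probability that each record is validated. They give no reason to validate two similar records together.

The theory of rough nuisance functions suggests such a reason. With complete data and sufficient smoothness of the covariate density, the minimax rate is $n^{-1/2}+n^{-4s/(4s+d)}$, and it is attained by corrections that compare observations with nearby covariates (Robins et al., 2008, 2009, 2017). In property testing, Balcan et al. (2012) showed that labeling close pairs from an unlabeled pool can save most of the labels needed by random sampling. We borrow both ideas. To our knowledge, their consequences for the rates and efficiency of validation studies have not been determined.

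In this paper, we make three contributions. First, we find the minimax rate for three classes of validation designs, including its dependence on the misclassification probability and without logarithmic factors. The classes have polynomially different rates. Second, we show that when $m=o(n^{4s/d})$, the control variates estimator can be repaired at negligible cost for every $s>0$. Third, we show that the exponent $4s/d$ is sharp for single-wave designs. Beyond it lies a polynomial range of budgets in which root-$m$ estimation is possible and efficient estimation is not.

Section 2 describes the model and the designs. Section 3 constructs the estimators and states the results, Section 4 works through an example, and Section 5 discusses limitations. All proofs are in the Web Appendices.

## 2 Problem Setting

### 2.1 Data and Notation

Let $(X_i,A_i^*,A_i,Y_i)$, $i=1,\dots,n$, be independent draws from a law $P$. Here $X\in[0,1]^d$ is a vector of covariates, $A$ is a binary exposure, $A^*$ is its binary error-prone measurement, and $Y\in[0,1]$ is the outcome. The phase-one data $Z_i=(X_i,A_i^*,Y_i)$ are always observed. The exposure $A_i$ is observed only when the validation indicator $S_i$ equals one.

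Write $f$ for the density of $X$, $\pi(x)=P(A=1\mid X=x)$ and $\mu_a(x)=E(Y\mid A=a,X=x)$. For $s>0$, let $\ell=\lceil s\rceil-1$. The Hölder norm $\|g\|_s$ is the sum of the suprema of the derivatives of $g$ of order at most $\ell$ and the $(s-\ell)$-Hölder seminorms of those of order $\ell$. For vectors, $|\cdot|$ is the maximum norm.

### 2.2 Causal Estimand

Under consistency, positivity and unconfoundedness, the average treatment effect is

$$\tau=\int f(\mu_1-\mu_0).$$

Fix $L\ge2$ and $0<c_0\le1/4$. The model $\mathcal P(\epsilon)$ consists of the laws satisfying two assumptions.

**Assumption 1 (Smoothness and overlap).** The functions $f,\pi,\mu_0,\mu_1$ have Hölder norm at most $L$. Moreover, $f\ge c_0$ and $c_0\le\pi\le1-c_0$.

**Assumption 2 (Misclassification).** $P(A^*\ne A\mid X)\le\epsilon$.

All four functions are unknown. The errors may be differential, and their probabilities need not be smooth. Taking $\epsilon=1$ removes Assumption 2.

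### 2.3 Validation Designs

A design has *budget* $m$ if $E\sum_iS_i\le m$ throughout the model. We put $\rho=m/n$. Designs may use an observed random seed $U$ that is independent of the data. A design is *single-wave* if $(S_1,\dots,S_n)$ is a function of $(Z_1,\dots,Z_n,U)$.

**Definition 1.** Fix $C_0\ge2$.

1. A *diffuse* design is a single-wave design with $P(S_i=S_j=1\mid Z_1,\dots,Z_n)\le C_0\rho^2$ for all $i\ne j$.
2. In a *record-wise* design, $S_i$ is a function of $(i,Z_i,U)$.
3. An *unrestricted* design may validate records one at a time, using $U$, all phase-one data and all exposures revealed so far.

Simple random validation is both diffuse and record-wise. So are the covariate- and outcome-dependent schemes of Barnatchez et al. (2024), provided their sampling probabilities are at most $\sqrt{C_0}\,\rho$. Validating everyone in a randomly chosen region of covariate space is record-wise, but generally not diffuse. Searching the cohort for unusually close pairs is generally neither.

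For each class, let $\mathcal R$ be the infimum of

$$\sup_{P\in\mathcal P(\epsilon)}\{E(\hat\tau-\tau)^2\}^{1/2}$$

over all estimators and all designs in the class with budget $m$. Constants $c,C$, and those implied by $\asymp$, depend only on $s,d,L,c_0,C_0$ unless stated otherwise.

## 3 Methods

### 3.1 General Framework

Define

$$W=(A,\;1-A,\;AY,\;(1-A)Y),\qquad \theta(x)=f(x)E(W\mid X=x),$$

and let $W^*$ be $W$ with $A^*$ in place of $A$. Then

$$\tau=\int\Phi(\theta(x))\,dx,\qquad \Phi(t)=(t_1+t_2)\left(\frac{t_3}{t_1}-\frac{t_4}{t_2}\right).$$

The function $\theta$ takes values in the box $\Theta=[c_0^2,L]^2\times[0,L]^2$, on which $\Phi$ is smooth.

We divide the covariate space into small cubes $B$, called blocks. For each block we construct a statistic $T_B(W)$ that estimates $\int_B\Phi(\theta)$ and requires the true exposures in that block. Its counterpart $T_B(W^*)$ requires no validation. Blocks are selected independently with probabilities $p_B$, and $I_B$ indicates selection. The *block control variates estimator* is

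$$\hat\tau_{\rm BCV}=\sum_B\frac{I_B}{p_B}T_B(W)-\left\{\sum_B\frac{I_B}{p_B}T_B(W^*)-\sum_BT_B(W^*)\right\}.\tag{1}$$

The term in braces has mean zero given the data, whatever the error mechanism. Thus (1) has the same bias as an estimator computed from a fully validated cohort. Its additional variance comes only from blocks that contain a misclassified record.

### 3.2 Constructing the Block Estimator

**Pilot and folds.** Put the records in random order and validate the first $\lfloor m/2\rfloor$. From these, form a histogram estimate of $\theta$ on dyadic cubes of volume of order $m^{-1/2}$. Clip it coordinatewise to $\Theta$ and call the result $\hat\theta$. Set

$$a_0=\frac{\min(s,1)}{4d},\qquad K=\lceil1/a_0\rceil,\qquad n_0=\frac{n}{4K}.$$

Take $K$ disjoint folds from the remaining records, with independent Poisson$(n_0)$ sizes. If the sizes total more than $n/2$, stop and report zero. Estimates of $\tau$ in Theorem 1 are truncated to $[-1,1]$.

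**Block statistics.** The blocks are dyadic cubes of side $h$ that refine the pilot histogram, so $\hat\theta$ has a constant value $\hat\theta_B$ on each. Choose an integer $r\ge1$, and put $(r_1,r_2,r_3)=(1,r^2,r)$. Let $\mathcal Q_j$ divide $B$ into $r_j^d$ equal subcubes.

Let $\Pi_0$ be the orthogonal projection in $L^2(B)$ onto polynomials of degree at most $\ell$. For $j=1,2,3$, let $\Pi_j$ project onto functions that are polynomials of degree at most $K\ell$ on each cube of $\mathcal Q_j$. Writing $\Pi_j(x,x')$ for the projection kernels, compute from fold $l$

$$\hat\theta_j^l(x)=\frac1{n_0}\sum_{i\in\text{fold }l,\ X_i\in B}\Pi_j(x,X_i)W_i,\qquad \hat v^l=\hat\theta_0^l-\hat\theta_B,\qquad \hat w_j^l=\hat\theta_j^l-\hat\theta_0^l.$$

Let $D_k$ be the symmetric $k$-linear form $\nabla^k\Phi(\hat\theta_B)/k!$, with $D_0=\Phi(\hat\theta_B)$. Define

$$T_B^{(k)}=\sum_{j=0}^{\min(k,3)}\binom kj\int_BD_k[\hat w_j^1,\dots,\hat w_j^j,\hat v^{j+1},\dots,\hat v^k],\qquad T_B(W)=\sum_{k=0}^KT_B^{(k)}.\tag{2}$$

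This is a Taylor expansion in which only the quadratic and cubic fluctuations within a block are estimated at fine resolution. That approach to integral functionals goes back to Birgé and Massart (1995) and Kerkyacharian and Picard (1996).

**Selection probabilities.** For weights $\omega_i$, equal to one unless specified otherwise, let

$$\xi_l(Q)=1+\frac1{n_0|Q|}\sum_{i\in\text{fold }l,\ X_i\in Q}\omega_i,$$

where $|Q|$ is the volume of $Q$. Define the crowding score

$$M_B=\sum_{j=2}^3\left[r_j^{-d}\sum_{Q\in\mathcal Q_j}\prod_{l=1}^j\{\xi_l(Q)+\xi_l(B)\}\right]\prod_{l=j+1}^K\xi_l(B).\tag{3}$$

It is large when $B$ contains a very close pair or triple. With $\nu=\min(n,m/\epsilon)$, we use three procedures.

- **Diffuse.** Take $h^d\asymp1/\nu$ and validate each fold record independently with probability $\rho$. Report $\sum_BT_B(\tilde W)$, where $\tilde W=W^*+(S/\rho)(W-W^*)$.
- **Record-wise.** Take $h^d\asymp1/n$ and $p_B=\rho$. Validate all fold records in the selected blocks and report (1).
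- **Unrestricted.** Do the same with $p_B=\min(1,c\rho M_B)$, for a small constant $c$.

All three are single-wave, and none uses $A^*$ or $Y$ for selection. The values of $r$ are given in (A4).

### 3.3 Theoretical Results

**Theorem 1.** *Let $1\le m\le n$ and $m^{-2s/(2s+d)}\le\epsilon\le1$. Put $\nu=\min(n,m/\epsilon)$ and $\gamma=2s/(4s+d)$. Then*

$$\begin{aligned}
\mathcal R_{\rm diffuse}&\asymp\nu^{-1/2}+(\nu^2)^{-\gamma},\\
\mathcal R_{\rm record\text{-}wise}&\asymp\nu^{-1/2}+(\nu n)^{-\gamma},\\
\mathcal R_{\rm unrestricted}&\asymp\nu^{-1/2}+(n^2)^{-\gamma}.
\end{aligned}$$

*The procedures of Section 3.2 attain these rates. The lower bounds remain true if $f$ is known and the measurement error is known to be nondifferential.*

The rates coincide when $s\ge d/4$. For $s<d/4$, the theorem has three consequences.

First, under a diffuse design, the best possible use of the error-prone data replaces $m$ by $\nu$ in the complete-data rate. For fixed $\epsilon$, no control variate or imputation method improves the exponent, however large the cohort. This conclusion extends to a bounded number of waves of independent sampling with probabilities $O(\rho)$. Such a scheme can be coupled to validate a subset of one Bernoulli sample of expected size $O(m)$.

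Second, marginal sampling probabilities do not determine the rate. Our diffuse and record-wise procedures validate each fold record with the same probability $\rho$. The former never reaches the rate $\nu^{-1/2}$ as $\nu\to\infty$, while the latter reaches it whenever $\nu=O(n^{4s/d})$.

Third, the rate $n^{-2\gamma}$ of a fully validated cohort requires order $\epsilon n^{8s/(4s+d)}$ validations under an unrestricted design. Both other classes require order $\epsilon n$. The gain arises because $M_B$ has a bounded mean but a large second moment, so a small number of blocks carry most of the variance.

### 3.4 Connections to Semiparametric Theory

We now consider asymptotic variances, working in $\mathcal P(1)$ with $m=m_n\to\infty$ and $m\le n$. The uncentered complete-data influence function is

$$\varphi=\mu_1(X)-\mu_0(X)+\frac{A\{Y-\mu_1(X)\}}{\pi(X)}-\frac{(1-A)\{Y-\mu_0(X)\}}{1-\pi(X)}=\nabla\Phi(\theta(X))^\top W.$$

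Let $\hat\varphi=\nabla\Phi(\hat\theta(X))^\top W$ be its pilot estimate. Suppose the $n_1$ records outside the pilot are independently validated with known probabilities $\kappa(Z_i)\ge c\rho$. For a function $g$ of the phase-one data, write

$$\hat\tau(\varphi,g)=\frac1{n_1}\sum_i\left[g(Z_i)+\frac{S_i}{\kappa(Z_i)}\{\varphi_i-g(Z_i)\}\right].\tag{4}$$

When its two error-prone terms share the same nuisance fits, the estimator of Barnatchez et al. (2024) has the form $\hat\tau(\hat\varphi,g)$. There, $g$ is $\hat\mu_1-\hat\mu_0$ plus a multiple of the weighted error-prone residual. The choice $g=E(\varphi\mid Z)$ gives the efficient estimator.

**Theorem 2.** *Let $s>0$ and $m=o(n^{4s/d})$. There is an additional record-wise validation sample of expected size $o(m)$, including the pilot, and a statistic $\hat R$ computed from it, such that for every $g$,*

$$\sup_{P\in\mathcal P(1)}m\,E\left\{\hat\tau(\hat\varphi,g)+\hat R-\hat\tau(\varphi,g)\right\}^2\longrightarrow0.$$

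The difference in Theorem 2 does not involve $g$, so $g$ may be estimated. If it is fitted out of sample and converges in $L^2$, replacing it by its limit in (4) costs $o_P(m^{-1/2})$. The corrected estimator then has the limit law it would have with known nuisance functions. It needs no product-rate condition.

When $m=o(n)$, minimizing the variance of (4) over $g$ and $\kappa$ gives the Neyman bound $V_{\rm opt}/m$, where

$$V_{\rm opt}=\{E\sigma(Z)\}^2,\qquad \sigma^2(Z)=\operatorname{Var}(\varphi\mid Z).$$

To determine when this bound is attainable, call $P_0\in\mathcal P(1)$ *regular* if it has the following properties:

- $Y$ is binary, and the eight conditional probabilities of $(A^*,A,Y)$ given $X=x$ are positive functions with finite Hölder norm.
- The inequalities in Assumption 1 are strict.
- Either $\pi\not\equiv1/2$ or $\mu_1\not\equiv\mu_0$.

Let $\mathcal N_\zeta$ contain the laws in $\mathcal P(1)$ with $|dP/dP_0-1|\le\zeta$. Define

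$$\mathcal V(P_0)=\lim_{\zeta\downarrow0}\ \liminf_{n\to\infty}\ \inf\ \sup_{P\in\mathcal N_\zeta}m\,E(\hat\tau-\tau)^2.$$

The infimum is over all estimators and all single-wave designs with budget $m$ on $\mathcal N_\zeta$. Both may depend on $P_0$.

**Theorem 3.** *Let $s<d/4$ and let $P_0$ be regular, with Neyman constant $V_{\rm opt}$.*

*(a) If $m=o(n^{4s/d})$, then $\mathcal V(P_0)=V_{\rm opt}$.*

*(b) There is a constant $c(P_0)>0$ such that, for every integer $k\ge1$,*

$$\frac{m}{n^{4s(k+1)/(4s+kd)}}\to\infty\quad\text{implies}\quad\mathcal V(P_0)\ge V_{\rm opt}+\frac{c(P_0)}{k-1},$$

*where the right side is infinite for $k=1$.*

*(c) If $m=O(n^{8s/(4s+d)})$, then $\mathcal V(P_0)<\infty$.*

The exponents in (b) decrease from $8s/(4s+d)$ to $4s/d$ as $k$ grows. Hence the bound is unattainable whenever $m\ge n^{4s/d+\delta}$ for a fixed $\delta>0$. The integer $k$ limits the size of the groups that the cohort can supply in useful numbers at the resolution relevant to the bias. With groups of size $k$, each validated record has at most $k-1$ useful partners, and the cost of estimating the bias remains of first order.

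## 4 A Worked Example

Take twelve covariates, Lipschitz nuisance functions and a fixed $\epsilon$. Then $\gamma=1/8$, and the two budget thresholds are $n^{1/3}$ and $n^{1/2}$. The table gives the minimax errors from Theorem 1 and the conclusion of Theorem 3.

| Budget $m$ | Diffuse | Record-wise | Unrestricted | Neyman bound attained in one wave |
|---|---|---|---|---|
| $n^{0.3}$ | $n^{-0.075}$ | $n^{-0.15}$ | $n^{-0.15}$ | Yes |
| $n^{0.4}$ | $n^{-0.1}$ | $n^{-0.175}$ | $n^{-0.2}$ | No |
| $n^{0.5}$ | $n^{-0.125}$ | $n^{-0.1875}$ | $n^{-0.25}$ | No |
| $n$ | $n^{-0.25}$ | $n^{-0.25}$ | $n^{-0.25}$ | No |

Here $\sqrt n$ reviews chosen in crowded blocks give the same rate as reviewing the whole cohort. The same number of randomly chosen reviews gives half the exponent.

## 5 Discussion

When nuisance functions are rough, a validation design should specify which records are reviewed together. Sampling in blocks makes the second-order bias estimable, and a control variate at the block level retains the benefit of an accurate error-prone measurement.

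Our procedures are built to establish the limits of the problem. They use a high-order expansion and knowledge of $s$ and $\epsilon$, and we make no claim about their finite-sample performance. We have also assumed a common smoothness for the nuisance functions and the covariate density.

Two questions about efficiency remain. Theorem 3 does not give the exact excess variance, and it does not cover the range from $m\asymp n^{4s/d}$ to $m=n^{4s/d+o(1)}$. Its proof also uses an orthogonality of scores that can fail when one review determines whether a neighbor is reviewed. Sequential sampling changes which nonlinear functions of a binomial probability admit efficient unbiased estimators (DeGroot, 1959). It may therefore improve the constant here, although by Theorem 1 it cannot improve the rate.

## Web Appendix A: Upper Bounds in Theorem 1

We may assume $m$ exceeds a large constant, since otherwise $\nu$ is bounded and the upper bounds are trivial. The folds overflow with probability at most $e^{-cn}$. Because estimates are truncated, it suffices to analyze the procedure with an unlimited supply of records. The folds are then independent Poisson processes, and distinct blocks are independent given the pilot.

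### The pilot

Put $u=\theta-\hat\theta$. On a pilot cube $Q$, the histogram has bias $O(m^{-\min(s,1)/(2d)})$. By Rosenthal's inequality, its stochastic error is $O(m^{-1/4})$ in every fixed $L^p$ norm. Clipping cannot increase the error, so for each fixed $p$,

$$E\sup_Q|u|^p\le C_pm^{-pa_0}.\tag{A1}$$

Taylor's theorem on the convex set $\Theta$ now gives

$$\left\|\tau-\sum_B\sum_{k=0}^K\int_BD_k[u,\dots,u]\right\|_{L^2}\le Cm^{-(K+1)a_0}\le C/m.\tag{A2}$$

Since $\epsilon\ge1/m$, we have $\nu\le m^2$. Thus (A2) is $O(\nu^{-1/2})$.

### Bias of a block statistic

**Lemma 1.** *For the marks $W$ or $\tilde W$, and $k\le K$,*

$$\left|E(T_B^{(k)}\mid\text{pilot})-\int_BD_k[u,\dots,u]\right|\le Ch^d(h^{2s}r^{-4s}+h^{4s}).$$

*Proof.* Write $u=v+w$ with $v=\Pi_0u$. Both choices of marks have the same conditional mean given $X$. Hence $E\hat v^l=v$ and $E\hat w_j^l=\Pi_jw$. The folds are independent, so the expectation of (2) is obtained by substituting these means.

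Rescale $B$ to the unit cube. The difference between $u$ and its Taylor polynomial of degree $\ell$ then has Hölder norm $O(h^s)$. The map $\Pi_0$ reproduces that polynomial and is bounded from the supremum norm to the Hölder norm. Therefore

$$\|v\|_s\le C,\qquad\|w\|_s\le Ch^s.$$

We also use the standard bounds $\|g_1g_2\|_s\le C\|g_1\|_s\|g_2\|_s$ and $\|g-\Pi_jg\|_\infty\le Cr_j^{-s}\|g\|_s$.

With powers denoting repeated arguments,

$$D_k[u^k]=\sum_{j=0}^k\binom kjD_k[w^j,v^{k-j}].$$

The terms with $j\ge4$ are $O(h^{4s})$. The term $j=0$ is reproduced exactly. So is the integral of the term $j=1$, because $w-\Pi_1w$ is orthogonal to polynomials of degree at most $K\ell$.

For $j=2,3$, put $e=w-\Pi_jw$, so that $\|e\|_\infty\le Ch^sr_j^{-s}$. Then

$$D_k[w^j,v^{k-j}]-D_k[(\Pi_jw)^j,v^{k-j}]=jD_k[e,w^{j-1},v^{k-j}]+O(h^{js}r_j^{-2s}).$$

The first term on the right equals $e^\top g$ for a vector function with $\|g\|_s\le Ch^{(j-1)s}$. By orthogonality,

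$$\int e^\top g=\int e^\top(g-\Pi_jg)=O(h^{js}r_j^{-2s}).$$

The errors for $j=2,3$ are therefore $O(h^{2s}r^{-4s})$ and $O(h^{3s}r^{-2s})$. The latter order is the geometric mean of $h^{2s}r^{-4s}$ and $h^{4s}$. Undoing the rescaling multiplies each integral by $h^d$. ∎

### Moments of a block statistic

Let $N_B$ count the fold records in $B$.

**Lemma 2.** *Suppose the marks satisfy $|W_i|\le\omega_i$, with $E(\omega\mid X)\le C$ and $E(\omega^2\mid X)\le Cn_0h^d$. Then*

$$|T_B|\le Ch^dM_B,\qquad EM_B^2\le Cr^{2d}.$$

*If $\omega_i=1$ and $n_0h^d\asymp1$, then also $E(N_BM_B)\le C$ and $E(N_BM_B^2)\le Cr^{2d}$.*

*Proof.* The kernel of $\Pi_j$ vanishes unless its arguments share a cube $Q\in\mathcal Q_j$, in which case it is bounded by $C/|Q|$. For $x\in Q$, it follows that

$$|\hat v^l(x)|\le C\xi_l(B),\qquad|\hat w_j^l(x)|\le C\{\xi_l(Q)+\xi_l(B)\}.$$

Since every $\xi_l$ is at least one, (2) and (3) give the first claim.

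We have $E\xi_l(Q)\le C$. The Poisson covariance formula gives

$$\operatorname{Cov}\{\xi_l(Q),\xi_l(Q')\}\le Ch^d\frac{|Q\cap Q'|}{|Q||Q'|}.$$

Consequently, for $Q,Q'\in\mathcal Q_j$,

$$E\big[\{\xi_l(Q)+\xi_l(B)\}\{\xi_l(Q')+\xi_l(B)\}\big]\le C(1+r_j^d\,1\{Q=Q'\}).\tag{A3}$$

By independence of the folds, the $j$th summand of (3) has second moment at most $C(1+r_j^{d(j-1)})$. This is $O(r^{2d})$ for both $j=2$ and $j=3$.

For the last claims, condition on the number of records from each fold in $B$. Their positions are independent, and each falls in a given cube of $\mathcal Q_j$ with probability at most $Cr_j^{-d}$. The conditional mean of $\xi_l(Q)$ is at most $C(1+N_B)$, and (A3) holds conditionally with an additional factor $(1+N_B)^2$. Thus the conditional first and second moments of $M_B$ are at most $C(1+N_B)^K$ and $Cr^{2d}(1+N_B)^{2K}$. The claims follow because $N_B$ is Poisson with bounded mean. ∎

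### The three designs

*Diffuse design.* Given $Z_1,\dots,Z_n$, the validation indicators are exchangeable. Their sum is stochastically bounded by $m/2$ plus a Binomial$(\lfloor n/2\rfloor,\rho)$ variable. Its mean is at most $m$ and its second factorial moment is at most $m^2$. Each pair is therefore validated with probability at most $m^2/\{n(n-1)\}\le2\rho^2$.

Apply Lemma 2 to $\tilde W$, with $\omega=1+(S/\rho)1\{A\ne A^*\}$. Here

$$E(\omega\mid X)\le2,\qquad E(\omega^2\mid X)\le2(1+\epsilon/\rho)\le4n/\nu\asymp n_0h^d.$$

The variance given the pilot is at most $Ch^dr^{2d}\asymp r^{2d}/\nu$.

*Block designs.* Given the complete data, (1) has mean $\sum_BT_B(W)$ and variance

$$\sum_B(p_B^{-1}-1)\{T_B(W)-T_B(W^*)\}^2.$$

By Lemma 2, the sum $\sum_BT_B(W)$ has variance at most $Cr^{2d}/n$ given the pilot. The two block statistics agree unless a record in $B$ is misclassified. Given the covariates, that event has probability at most $\epsilon N_B$. The expected additional variance is therefore at most

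$$C\epsilon h^{2d}\sum_BE\{(p_B^{-1}-1)N_BM_B^2\}.$$

For $p_B=\rho$, this is at most $C\epsilon r^{2d}/m$, so the total variance is $O(r^{2d}/\nu)$. The expected number of validations is at most $m/2+m/4$.

For $p_B=\min(1,c\rho M_B)$, use $p_B^{-1}-1\le(c\rho M_B)^{-1}$ and $E(N_BM_B)\le C$. The additional variance is then $O(\epsilon/m)$. The expected number of fold validations is at most

$$c\rho\sum_BE(N_BM_B)\le Ccm,$$

which is at most $m/2$ when $c$ is small.

*Choice of resolution.* For the diffuse, record-wise and unrestricted procedures, respectively, put $(t,t')=(\nu,\nu)$, $(n,\nu)$ and $(n,n)$. In each case $t'\le t$, $h^d\asymp1/t$, and the variance is at most $C(r^{2d}/t'+1/\nu)$. Choose

$$r^{2d}\asymp\max\{1,\ t'(tt')^{-2\gamma}\}.\tag{A4}$$

The standard deviation is then $O\{\nu^{-1/2}+(tt')^{-\gamma}\}$. Since $(1-2\gamma)2s/d=\gamma$,

$$h^{2s}r^{-4s}\le C(tt')^{-\gamma},\qquad h^{4s}\le Ct^{-2\gamma}\le C(tt')^{-\gamma}.$$

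Lemma 1 and (A2) complete the proof of all three upper bounds. ∎

## Web Appendix B: Lower Bounds in Theorem 1

We use Le Cam's method in the following form (Tsybakov, 2009, Chapter 2). Suppose two priors are supported on $\{\tau\le t_0\}$ and $\{\tau\ge t_0+\Delta\}$, and their marginal laws for the data are within total variation $1/2$. Then the maximal root mean squared error is at least $\Delta/4$. A sufficiently small Kullback–Leibler, chi-squared or Hellinger divergence gives the required bound on total variation. The use of random bumps follows Birgé and Massart (1995) and Robins et al. (2009).

### A family of laws

Let $X$ be uniform and put $\eta=\epsilon/8$. For functions with $|g|\le1/32$ and $|e|\le\eta/4$, specify the conditional law as follows.

| $(A^*,A,Y)$ | $(1,1,1)$ | $(0,1,1)$ | $(0,0,1)$ | $(0,0,0)$ |
|---|---|---|---|---|
| Probability given $X=x$ | $\frac12-\eta+g(x)$ | $\eta+e(x)$ | $\frac14-g(x)-e(x)$ | $\frac14$ |

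Assumption 2 holds. The error is nondifferential, since $Y$ is constant when $A=1$ and $A^*$ is constant when $A=0$. The law of $Z$ does not depend on $e$. Moreover,

$$\pi=\tfrac12+g+e,\qquad\mu_1=1,\qquad\tau=\int\frac{1}{2-4(g+e)}.$$

Assumption 1 holds when the Hölder norms of $g$ and $e$ are small enough. In this appendix, $P_0$ denotes the law with $g=e=0$.

Fix a nonzero smooth function $\phi$ with $|\phi|\le1$, supported inside the unit cube and odd under $x_1\mapsto1-x_1$. Divide the cube into cells of side $h$, with $1/h$ an integer. Let $\phi_j$ be the copy of $\phi$ rescaled to cell $j$. For independent uniform signs $\lambda_j$, put $\beta_\lambda=\sum_j\lambda_j\phi_j$.

Take $\delta=c_1h^s$, where $c_1$ is a small constant. Then $\|\delta\beta_\lambda\|_s\le Cc_1$. By the symmetry of $\phi$, for every choice of signs,

$$\int\frac1{2-4\delta\beta_\lambda}=\int\frac1{2(1-4\delta^2\beta_\lambda^2)}\ge\frac12+2\delta^2\int\phi^2.\tag{B1}$$

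### Bounds for every design

Compare $P_0$ with $g\equiv cn^{-1/2}$, $e=0$. Even with complete data, the Kullback–Leibler divergence is at most $Cc^2$. This gives the lower bound $n^{-1/2}$.

Next compare $P_0$ with $g=0$, $e\equiv c\sqrt{\epsilon/m}$, which is admissible because $m\epsilon\ge1$. The phase-one laws agree, and each validation contributes at most $Ce^2/\epsilon$ to the divergence from $P_0$ to the alternative. By the chain rule, the total is at most $Cme^2/\epsilon=Cc^2$ for any sequential design. Together, these comparisons give $\mathcal R\ge c\nu^{-1/2}$.

Finally, take $g=\delta\beta_\lambda$ and $e=0$. The inner product under $P_0$ of two single-record likelihood ratios is $1+\alpha\sum_j\lambda_j\lambda_j'$, where $0\le\alpha\le C\delta^2h^d$. The complete-data mixture therefore satisfies

$$1+\chi^2\le(\cosh n\alpha)^{h^{-d}}\le\exp(Cn^2\delta^4h^d).$$

With $h^{4s+d}\asymp n^{-2}$ and $c_1$ small, (B1) gives $\mathcal R\ge cn^{-2\gamma}$.

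This proves the unrestricted bound, and it proves all three bounds when $\nu=n$. From now on, let $\nu=m/\epsilon$. The assumed lower bound on $\epsilon$ is then equivalent to

$$\nu^{-\gamma}\le\epsilon.\tag{B2}$$

### Diffuse designs

Take $g=0$, $e=\delta\beta_\lambda$ and $h^{4s+d}\asymp\nu^{-2}$. By (B2), $\delta\le\eta/4$ for small $c_1$. The phase-one data and the validation indicators have the same law under the mixture as under $P_0$. Condition on them and on $U$. The cells are then independent.

For a validated record $i$ in cell $j$, the inner product of two label likelihood ratios is $1+\lambda_j\lambda_j'\alpha_i$, where $0\le\alpha_i\le\alpha:=32\delta^2/\epsilon$. If the cell has $n_j$ validated records, averaging over the signs gives

$$1+\chi_j^2\le\sum_{q\ge0}\binom{n_j}{2q}\alpha^{2q}\le\exp\left\{\binom{n_j}2\alpha^2\right\}.$$

The second inequality uses $\binom{n_j}{2q}\le\binom{n_j}2^q/q!$.

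The Kullback–Leibler divergence in a cell is at most $\log(1+\chi_j^2)$. For a diffuse design,

$$E\sum_j\binom{n_j}2\le\binom n2h^dC_0\rho^2\le Cm^2h^d.$$

The total divergence is thus at most $C\delta^4\nu^2h^d\le Cc_1^4$. By (B1), $\mathcal R_{\rm diffuse}\ge c\nu^{-2\gamma}$.

### Record-wise designs

We may assume $(\nu n)^{-\gamma}>\nu^{-1/2}$, as otherwise the bound is already proved. Choose $h^{4s+d}\asymp(\nu n)^{-1}$. Then

$$nh^d\asymp(\nu n)^{2\gamma}/\nu\le1,\qquad h^s\le C\nu^{-\gamma}\le C\epsilon.$$

In particular, we may take $\delta\le\eta/4$. Compare the two mixtures

$$g=\delta\beta_\lambda,\qquad e=\pm\delta\beta_\lambda.$$

The minus sign gives $\tau=1/2$. By (B1), the plus sign gives $\tau\ge1/2+c\delta^2$.

Condition on $U$ and on the cell containing each record. These variables have the same law under both mixtures. Because the design is record-wise, the observed records are conditionally independent under each law in the family.

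For a record in cell $j$, the likelihood ratio of its observed data relative to $P_0$ is $1+\lambda_j(G_i\pm H_i)$. Here $G_i$ and $H_i$ are the conditional expectations, given the observed record, of the complete-data relative perturbations due to $g$ and $e$. Since $e$ leaves the law of $Z$ unchanged, $H_i=0$ when $S_i=0$. The table gives

$$|G_i|\le4\delta\le\tfrac18,\qquad|H_i|\le\delta/\eta\le\tfrac14,\qquad E_0H_i^2\le C\delta^2q_{ij}/\epsilon,$$

where $q_{ij}=P_0(S_i=1\mid X_i\in\text{cell }j,\,U)$.

Suppose cell $j$ contains $N_j$ records. Its mixture likelihood ratios satisfy $L_j^\pm\ge2^{-N_j}$. Expanding the products and averaging over $\lambda_j$ gives

$$L_j^+-L_j^-=2\sum_{I,I'}\prod_{i\in I}H_i\prod_{i\in I'}G_i,$$

where $I$ and $I'$ are disjoint sets of records in the cell, both of odd size. There are at most $3^{N_j}$ terms, and each contains at least one $H$ and one $G$ from distinct records. By Cauchy–Schwarz and independence, the squared Hellinger distance in the cell is at most

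$$2^{N_j}E_0(L_j^+-L_j^-)^2\le C\,18^{N_j}1\{N_j\ge2\}\frac{\delta^4}{\epsilon}\sum_{i:\,X_i\in\text{cell }j}q_{ij}.$$

Given that record $i$ is in cell $j$, the count $N_j-1$ is Binomial$(n-1,h^d)$. Since $nh^d\le C$, the conditional mean of $18^{N_j}1\{N_j\ge2\}$ is at most $Cnh^d$. Also,

$$E\sum_{i,j}h^dq_{ij}=E_0\sum_iS_i\le m.$$

Squared Hellinger distance is subadditive over independent cells. Its total is therefore at most

$$C\delta^4(m/\epsilon)nh^d\le Cc_1^4.$$

We conclude that $\mathcal R_{\rm record\text{-}wise}\ge c\delta^2\asymp(\nu n)^{-\gamma}$. ∎

## Web Appendix C: Efficiency

### Proof of Theorem 2

Choose $G\to\infty$ so slowly that $G\le m^{a_0}$ and $(G/n)^{2s/d}=o(m^{-1/2})$. This is possible because $m=o(n^{4s/d})$. Put $m'=m/\sqrt G$.

Use the construction of Section 3.2 with budget $m'$, block volume $h^d\asymp G/n$, $r=1$ and $p_B=p=m'/n$. For large $m$, these blocks refine the pilot histogram. The design is record-wise and has expected size at most $m'=o(m)$. Define

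$$\hat R=\frac1p\sum_BI_B\sum_{k=2}^KT_B^{(k)},$$

with $\hat R=0$ if the folds overflow.

Let $R=\tau-E(\hat\varphi\mid\text{pilot})$, where the expectation is over a new record. This quantity is bounded, so overflow is again negligible. Since $\Phi$ is homogeneous of degree one, Euler's identity gives

$$E(\hat\varphi\mid\text{pilot})=\int\nabla\Phi(\hat\theta)^\top\theta=\int\{\Phi(\hat\theta)+\nabla\Phi(\hat\theta)^\top u\}.$$

Thus $R$ is the part of the Taylor expansion of order two and higher. Lemma 1 and (A2), with $m'$ in place of $m$, show that

$$\|E(\hat R\mid\text{pilot})-R\|_{L^2}\le C(h^{2s}+1/m')=o(m^{-1/2}).$$

Let $u_B=\sup_B|u|$, which is bounded. Since $r=1$, every factor $\hat v^l$ or $\hat w_j^l$ is a polynomial of bounded degree on $B$. After rescaling $B$, its coefficients have means $O(u_B)$ and variances $O\{1/(n_0h^d)\}=O(1/G)$. Each term with $k\ge2$ has at least two such factors, from independent folds. Hence

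$$E\left[\Big(\sum_{k=2}^KT_B^{(k)}\Big)^2\,\middle|\,\text{pilot}\right]\le Ch^{2d}(u_B^4+G^{-2}).$$

By (A1) and $m'\ge\sqrt m$, we have $Eu_B^4\le C(m')^{-4a_0}\le CG^{-2}$. Independence of the blocks now gives

$$E\operatorname{Var}(\hat R\mid\text{pilot})\le\frac{Ch^d}{pG^2}\le\frac C{m\sqrt G}=o(1/m).$$

Therefore $\|\hat R-R\|_{L^2}=o(m^{-1/2})$.

Finally,

$$\hat\tau(\hat\varphi,g)-\hat\tau(\varphi,g)=\frac1{n_1}\sum_i\frac{S_i}{\kappa(Z_i)}(\hat\varphi_i-\varphi_i).$$

Given the pilot, this has mean $-R$. Its variance is at most $Cm^{-1}\int|u|^2$, because $\nabla\Phi$ is Lipschitz on $\Theta$ and $\kappa\ge c\rho$. By (A1), the expectation of this variance is $o(1/m)$. The triangle inequality proves the theorem, and all bounds are uniform over the model. ∎

### Proof of Theorem 3

In this proof, unperturbed quantities refer to the regular law $P_0$, and constants may depend on it.

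**Upper bounds.** Part (c) follows from Theorem 1 with $\epsilon=1$, since its unrestricted procedure is single-wave.

For (a), note that $\rho\to0$. Apply Theorem 2 with

$$g=E_0(\varphi\mid Z),\qquad\kappa(Z)=(1-\zeta)\rho\,\frac{\sigma(Z)+\zeta}{E_0\sigma(Z)+\zeta}.$$

Throughout $\mathcal N_\zeta$, this design uses at most $(1-\zeta^2)m+o(m)$ validations in expectation. The influence function $\varphi_P$ differs uniformly from its value at $P_0$ by $O(\zeta)$. Thus

$$E_P\{(\varphi_P-g)^2\mid Z\}\le(1+C\zeta)\{\sigma(Z)+C\zeta\}^2.$$

The unbiased estimator $\hat\tau(\varphi_P,g)$ consequently has variance at most $\{V_{\rm opt}+O(\zeta)+o(1)\}/m$. Theorem 2 gives $\mathcal V(P_0)\le V_{\rm opt}$.

**A two-parameter family.** Put

$$p(Z)=P_0(A=1\mid Z),\qquad\varsigma=\sqrt{p(1-p)},\qquad\xi=\frac{A-p(Z)}{\varsigma(Z)}.$$

Keep the law of $Z$ fixed. With the random bumps of Web Appendix B, set

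$$P(A=1\mid Z)=p(Z)+\varsigma(Z)\{t\psi(Z)+\sqrt\vartheta\,\beta_\lambda(X)\chi(Z)\}.\tag{C1}$$

Here $\psi$ is smooth in $x$ and $|\psi|\le1$. The derivative of $\tau$ with respect to $t$ at zero is

$$s_1=E_0(\Delta\varsigma\psi),\qquad\Delta=\frac{Y-\mu_1}{\pi}+\frac{Y-\mu_0}{1-\pi}.$$

Since $\sigma=|\Delta|\varsigma$, approximating the sign of $\Delta$ by $\psi$ makes $s_1$ arbitrarily close to $\sqrt{V_{\rm opt}}$.

To choose $\chi$, write $\bar\mu=E_0(Y\mid X)$, $\Gamma=\operatorname{Cov}_0(A,Y\mid X)$ and $\Xi(\pi)=1/\{\pi(1-\pi)\}$. Then $\mu_1-\mu_0=\Gamma\,\Xi(\pi)$. For Hölder functions $a_1,a_2$ of $x$, set

$$\varsigma\chi=a_1+a_2\frac{Y-\bar\mu}{\bar\mu(1-\bar\mu)}.$$

Adding $z\varsigma\chi$ to $p$ adds $za_1$ to $\pi$ and $za_2$ to $\Gamma$. The coefficient of $z^2$ in $\tau$ is therefore

$$J=\int f\left\{a_1a_2\,\Xi'(\pi)+\tfrac12a_1^2\,\Gamma\,\Xi''(\pi)\right\}.$$

We can arrange that $J\ne0$. If $\pi\not\equiv1/2$, take $a_1=1$ and let $a_2$ be a large multiple of $\Xi'(\pi)$. Otherwise $\Gamma\not\equiv0$, and we take $a_2=0$ with $a_1$ supported where $\Gamma$ has one strict sign. Put $s_2=J\int\phi^2$.

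Fix a large $\Lambda$ and take $h^s\asymp\Lambda m^{-1/4}$. Let $t$ and $\vartheta$ have independent priors on $[0,\Lambda m^{-1/2}]$, with squared-sine densities that vanish at the endpoints. The Hölder norm of the perturbation in (C1) is at most $C\Lambda^{-1/2}+o(1)$, and its supremum tends to zero. By regularity of $P_0$, all these laws lie in $\mathcal N_\zeta$ for large $\Lambda$ and then large $n$.

Let $\bar\tau(t,\vartheta)$ be the average of $\tau$ over the signs. Averaging removes odd powers of $\sqrt\vartheta$, so $\bar\tau$ is smooth in $(t,\vartheta)$. A Taylor expansion and a Riemann sum give, uniformly over the prior's support,

$$\partial_t\bar\tau=s_1+o(1),\qquad\partial_\vartheta\bar\tau=s_2+o(1).$$

Changing one sign changes $\tau$ by $O(\sqrt\vartheta\,h^d)$, and $\tau$ is a sum over cells. Since $d>4s$,

$$E(\tau-\bar\tau)^2\le C\Lambda m^{-1/2}h^d=o(1/m).\tag{C2}$$

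**Information.** Under a single-wave design, the law of the seed, phase-one data and validation indicators does not depend on $(t,\vartheta,\lambda)$. Conditional on them, the mixture likelihood ratio is $\mathcal L=\prod_jL_j$, where

$$L_j=\frac12\sum_{\lambda_j=\pm1}\ \prod_{i:\,S_i=1,\ X_i\in\text{cell }j}\left[1+\xi_i\{t\psi_i+\lambda_j\sqrt\vartheta\,\phi_j(X_i)\chi_i\}\right].$$

This is a polynomial in $(t,\vartheta)$. Fix $\alpha\in\mathbb R$ and let $D=\partial_t+\alpha\partial_\vartheta$. At $t=\vartheta=0$, we have $L_j=1$ and

$$DL_j=\sum_i\psi_i\xi_i+\alpha\sum_{i<l}\phi_j(X_i)\phi_j(X_l)\chi_i\chi_l\xi_i\xi_l.$$

The $\xi_i$ are conditionally independent with mean zero and variance one under $P_0$. The displayed terms are therefore orthogonal.

Let cell $j$ contain $N_j$ records, of which $n_j$ are validated. If $N_j\le k$, continuity of the polynomial shows that its information in direction $D$ is at most

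$$n_j\{1+C_1\alpha^2(k-1)+o(1)\},\qquad C_1=\|\chi\|_\infty^4/2,$$

uniformly over the prior's support. For any $N_j$, the bounds $L_j\ge2^{-N_j}$ and $|DL_j|\le C^{N_j}$ show that the information is at most $C^{N_j}$, after enlarging $C$.

Under the hypothesis of (b), $nh^d\to0$. With constants that may depend on the fixed $k,\alpha,\Lambda$,

$$\sum_jE(C^{N_j}1\{N_j>k\})\le Cn(nh^d)^k\le Cn^{k+1}m^{-kd/(4s)}=o(m).$$

Information adds over cells, and $E\sum_jn_j\le m$. Hence

$$E(D\log\mathcal L)^2\le m\{1+C_1\alpha^2(k-1)+o(1)\}.\tag{C3}$$

**Conclusion.** We may assume $\hat\tau$ is bounded. Let $q$ be the prior density of $(t,\vartheta)$. Integration by parts gives

$$E\{(\hat\tau-\bar\tau)D\log(\mathcal Lq)\}=E(D\bar\tau).$$

Cauchy–Schwarz then yields the van Trees inequality (Gill and Levit, 1995),

$$E(\hat\tau-\bar\tau)^2\ge\frac{\{E(D\bar\tau)\}^2}{E(D\log\mathcal L)^2+E(D\log q)^2}.$$

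The prior contributes at most $C(1+\alpha^2)m/\Lambda^2$ to the denominator. Apply (C2) and (C3), let $n\to\infty$, and then let $\Lambda\to\infty$. We obtain

$$\mathcal V(P_0)\ge\frac{(s_1+\alpha s_2)^2}{1+C_1\alpha^2(k-1)}.$$

For $k\ge2$, the supremum over $\alpha$ is $s_1^2+s_2^2/\{C_1(k-1)\}$. For $k=1$, it is infinite. Letting $s_1\to\sqrt{V_{\rm opt}}$ proves (b), with $c(P_0)=s_2^2/C_1$.

For the lower bound in (a), fix $\vartheta=0$ and apply the same inequality to $t$ alone. Each validated record has information at most $1+o(1)$, whatever the relation between $m$ and $n$. This gives $\mathcal V(P_0)\ge V_{\rm opt}$ and completes the proof. ∎
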